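# High-Accuracy Proximal Steps for Composite Fusion Regularizers: Maximum Flow or Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal average, smoothing and ADMM all avoid the proximal step of a sum of simple regularizers. We ask when this step can be computed directly, to inverse-polynomial accuracy, in almost linear time. We consider one fixed shift-invariant semialgebraic seminorm, summed over arbitrary overlapping groups. If the seminorm satisfies the coarea formula, the step is known to reduce to maximum flow. We prove that in every other case, a single proximal step of nearly linear size solves a general linear program with bounded variables to inverse-polynomial accuracy. The dichotomy persists on the two-dimensional pixel grid, with dense programs in place of sparse ones. In particular, high-accuracy isotropic total variation denoising is equivalent to linear programming with local constraints on a grid. An almost-linear-time algorithm for it would solve dense $m\times m$ programs, in the same approximate sense, in $m^{2+o(1)}$ time.

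## 1 Introduction

Many learning and imaging models minimize a smooth loss plus a nonsmooth convex regularizer $r$. Proximal gradient methods solve them at the rate of a smooth problem, provided that one can evaluate

$$\mathrm P_r(y)=\arg\min_{x\in\mathbb R^d}\ \tfrac12\|x-y\|^2+r(x). \tag{1}$$

When $r$ is a sum of overlapping terms, (1) is itself a substantial problem. Yu [21] replaced it by an average of the proximal steps of the terms. Zhong and Kwok [23] brought this idea to accelerated stochastic optimization. The replacement adds an error that decays only polynomially with the number of iterations $T$. In their strongly convex bound, this error is $\mathcal O(\log T/T^2)$.

These methods presume that solving (1) accurately is expensive. Sometimes it is not. For the graph-guided fused lasso and anisotropic total variation, (1) is a network flow problem [5, 12], and flows can be computed in almost linear time [6]. We know of no such algorithm for the *isotropic* total variation of Rudin, Osher and Fatemi [19], although each of its terms involves only three pixels.

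In this paper, we locate the boundary for *fusion regularizers*. These are sums of copies of a fixed seminorm $\rho$ that vanishes on constant vectors. We assume that $\rho$ is semialgebraic, and we consider linear programs (LPs) with bounded variables and an additive tolerance on the constraints.

- **A dichotomy.** If $\rho$ satisfies the coarea formula, known flow algorithms apply. For *every* other $\rho$, one high-accuracy evaluation of (1) solves an arbitrary sparse LP, through a nearly-linear-time reduction. This holds even when $r$ is a sum of three simple regularizers.
- **The pixel grid.** The same boundary holds for total variation defined by a norm of the forward differences, where the image is the only input. In the hard case, an image with $m^2\operatorname{polylog}(m)$ pixels encodes any dense $m\times m$ LP with $\mathcal O(\log m)$-bit data.
- **Isotropic total variation.** At inverse-polynomial accuracy, denoising has exactly the same time exponent as LPs with local constraints on a grid. With polynomially many bits of accuracy, it is P-hard.

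The hardness results are reductions, and they concern high accuracy. They are not unconditional lower bounds. They also do not cover the overlapping group lasso, whose terms do not vanish on constants.

Section 2 defines the problems and reviews earlier work. Section 3 presents the reduction and the theorems, and Section 4 concludes. The proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_S$ is the indicator of $S$. The constant $C$ may change between occurrences. Both $C$ and the constants in $\mathcal O(\cdot)$ may depend on $\rho$.

## 2 Background and Related Work

### 2.1 Problem Formulation

We study (1) with

$$r(x)=\sum_{k=1}^K\rho(x_{g_k}), \tag{2}$$

where each group $g_k$ is an ordered tuple of $q$ distinct indices. The groups and $y$ form the input. The integer $q$ and the function $\rho$ are fixed, subject to two assumptions.

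**A1** $\rho$ is a seminorm on $\mathbb R^q$ with $\rho(\mathbf 1)=0$. Hence $\rho(v+c\mathbf 1)=\rho(v)$.

**A2** The graph of $\rho$ is semialgebraic, with rational coefficients. This is used only to compute the digits of finitely many constants.

By homogeneity, a stepsize in (1) can be removed by rescaling. We call (2) *simple* if its groups are disjoint, so that (1) splits into problems of fixed dimension. We say that $\rho$ satisfies the *coarea formula* if

$$\rho(v)=\int_{-\infty}^{\infty}\rho(\mathbf 1_{\{i:\,v_i>s\}})\,ds\qquad\text{for all }v. \tag{3}$$

Some examples follow.

- The fused lasso penalty $|v_1-v_2|$ and the range $\max_i v_i-\min_i v_i$ satisfy (3).
- The second difference $|v_1-2v_2+v_3|$ and the standard deviation of $q\ge3$ numbers violate (3).
- For a norm $\varphi$ on $\mathbb R^2$, the total variation of a square image is
$$\mathrm{TV}_\varphi(x)=\sum_{i,j}\varphi(x_{i+1,j}-x_{i,j},\ x_{i,j+1}-x_{i,j}), \tag{4}$$
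with differences across the border set to zero. Here $\rho(v)=\varphi(v_2-v_1,v_3-v_1)$. The $\ell_1$ norm gives the anisotropic model, which satisfies (3). Every $\ell_p$ norm with $p>1$ violates (3), including the isotropic case $p=2$.

An *LP* is a system $A\xi\le b$ with $\xi\in[0,1]^m$. Its data lie in $[-1,1]$, and it has *$B$-bit data* if they are multiples of $2^{-B}$, where $B\ge1$. Its size $M$ is the total number of nonzeros, rows and columns. To *solve it to accuracy $\epsilon$* is either to find $\xi\in[0,1]^m$ with $A\xi\le b+\epsilon\mathbf 1$, or to report correctly that it is infeasible. A linear objective can be handled by bisection.

In a *grid LP* of side $n$ and width $w$, the variables and constraints are assigned to the cells of an $n\times n$ array, with at most $w$ of each per cell. A constraint involves only variables from its own cell and the eight surrounding cells.

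A problem *has exponent $\gamma\ge1$* if, for every constant $c$, a possibly randomized algorithm solves it in $N^{\gamma+o(1)}$ time whenever the data are fixed-point numbers of at most $c\log N$ bits and the accuracy is $N^{-c}$. The size $N$ is:

- $d+K$ for (1), with error measured in the maximum norm;
- $M$ for a sparse LP;
- $m^2$ for a dense LP with at most $m$ rows and columns;
- $n^2$ for a grid LP, where we also require $w\le c\log N$.

### 2.2 Flow-Based Proximal Steps

Under A1, formula (3) says that $\rho$ is the Lovász extension of the submodular function $F(S)=\rho(\mathbf 1_S)$ [16]. Bach [2] studied these regularizers in learning. Axiotis et al. [1] reduced the high-accuracy proximal problem for sums of such functions on groups of bounded size to polylogarithmically many maximum flows. With the flow algorithm of [6], this gives the following known result.

**Lemma 1** [1, 6]. *If every term of $r$ comes from a fixed finite list of penalties satisfying A1, A2 and (3), then (1) has exponent $1$.*

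Irrational values of $F$ cause no difficulty. Adding $\zeta|S|(q-|S|)$ and rounding within $\zeta/2$ preserves submodularity, and an inverse-polynomial $\zeta$ is small enough by strong convexity of (1).

For isotropic total variation, the available tools are more general. They include dual gradient methods [3], second-order cone programming [11], and electrical-flow methods whose cost is polynomial in $1/\epsilon$ [7].

### 2.3 Hardness of Structured Convex Problems

The closest earlier work is by Kyng and Zhang [15]. They proved that a class of *linear systems* arising in interior-point methods for isotropic total variation on general graphs is as hard as general linear systems. That result restricts one approach to the problem. We prove hardness of the optimization problem itself, relative to linear programming, and on the unweighted pixel grid.

Reductions from LP are known for two-commodity flow [13, 9] and for the LP relaxation of MAP inference [18]. We use their device of expanding coefficients in binary.

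For context, the bounds for dense LP in [8, 14] are no smaller than $m^{\max\{\omega,\,2+1/18\}}$, where $\omega$ is the matrix multiplication exponent. We know of no algorithm with exponent $1$ for either dense or sparse LP.

## 3 Linear Programming with One Proximal Step

### 3.1 Proposed Reduction

For $z\in\partial r(0)$, define the gap

$$\Gamma(v)=r(v)-z^Tv\ \ge 0. \tag{5}$$

If $z$ is assembled from one subgradient per term, then $\Gamma(v)=0$ forces every term to agree with its chosen linear minorant. Thus the choice of $z$ imposes a constraint on each group.

When (3) fails, such constraints can force three distinct entries to keep a fixed ratio of differences. We call this a *gate*. Networks of gates can add and compare numbers, and they can pass two signals across each other in the plane. We choose $z$ so that the cone $\{\Gamma=0\}$ encodes the feasible set of the LP.

A small perturbation of $z$ then makes the proximal step approximate a projection onto this cone. This is a quantitative use of the classical directional derivative of a convex projection [22]. Figure 1 gives the procedure.

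**Figure 1: Solving an LP with one proximal step.**

1. Input: an LP $(A,b)$ and $\epsilon\in(0,1)$.
2. Compile it into a network of gates, with special variables $O,U,X_1,\dots,X_m$.
3. Realize the network by a regularizer $r$ on $\mathbb R^d$ and a vector $z\in\partial r(0)$.
4. Choose a sufficiently small power of two $\delta=\Theta(\epsilon^2d^{-12})$.
5. Set $y=z+\delta(e_U-e_O)$, rounded within Euclidean distance $\delta^2$.
6. Obtain any $\hat x$ with $\|\hat x-\mathrm P_r(y)\|_\infty\le\delta^2$.
7. Compute $\xi_j=(\hat x_{X_j}-\hat x_O)/(\hat x_U-\hat x_O)$ within $\epsilon/(2M)$, and clip it to $[0,1]$.
8. Output $\xi$ if it is defined and $A\xi\le b+\epsilon\mathbf 1$. Otherwise report infeasibility.

### 3.2 Discussion

The entries of $y$ are bounded by a constant and have $\mathcal O(\log(d/\epsilon))$ bits. All steps other than Step 6 take $d\operatorname{polylog}(d/\epsilon)$ time. We have not optimized the power of $d$ in $\delta$.

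Some requirement of high accuracy is necessary. For isotropic total variation, $T$ linear-time iterations of [3] already give a root-mean-square pixel error of $\mathcal O(1/T)$.

The reduction also limits possible improvements to [21, 23]. Problem (1) is their batch problem with a perfectly conditioned quadratic loss. Suppose that a method for (2) had iterations of cost $N^{1+o(1)}$ and error at most $N^{\mathcal O(1)}\exp(-T/N^{o(1)})$ on this loss. If it worked on arbitrary groups for even one $\rho$ satisfying A1 and A2 but violating (3), then sparse LP would have exponent $1$.

### 3.3 Complexity Analysis

#### 3.3.1 General Groups

**Theorem 1.** *Let $\rho$ satisfy A1 and A2.*

*(a) If $\rho$ satisfies (3), then (1) has exponent $1$.*

*(b) Otherwise, Figure 1 solves every LP of size $M$ with $B$-bit data to accuracy $\epsilon$, using a regularizer (2) with $d,K=\mathcal O(MB)$. This regularizer is a sum of three simple regularizers. Consequently, if (1) has exponent $\gamma$, then so does sparse LP.*

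Part (a) is Lemma 1, and part (b) is new. Unless sparse LP has exponent $1$, the coarea formula therefore characterizes the penalties satisfying A1 and A2 whose proximal step has exponent $1$.

#### 3.3.2 The Pixel Grid

For total variation, the groups cannot be chosen. The whole LP must be encoded in the pixel intensities.

**Theorem 2.** *Let $\varphi$ be a norm on $\mathbb R^2$ satisfying A2, and let $r=\mathrm{TV}_\varphi$.*

*(a) If $\varphi(s,t)=\alpha_1|s|+\alpha_2|t|+\alpha_3|s-t|$ with all $\alpha_i\ge0$, then (1) has exponent $1$.*

*(b) Otherwise, Figure 1 solves every grid LP of side $n$ and width $w$ with $B$-bit data to accuracy $\epsilon$, using an image of side $\mathcal O(nw^2B)$. Every $B$-bit LP with at most $m$ rows and columns can likewise be solved with one image of side $\mathcal O(m(B+\log m))$, denoised to accuracy $(\epsilon/d)^{\mathcal O(1)}$.*

For the Euclidean norm, there is also a reduction in the other direction.

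**Corollary 1.** *Let $\gamma\ge1$. Isotropic total variation denoising has exponent $\gamma$ if and only if grid LP does. In that case, dense LP with $\mathcal O(\log m)$-bit data can be solved to inverse-polynomial accuracy in $m^{2\gamma+o(1)}$ time. With the same penalty on arbitrary triples, (1) has exponent $\gamma$ if and only if sparse LP does.*

**Corollary 2.** *In case (b) of Theorem 2, computing (1) within $2^{-\ell}$, with $\ell$ given in unary, is P-hard under NC reductions.*

## 4 Conclusion

For shift-invariant semialgebraic seminorms on groups of fixed size, the high-accuracy proximal step either reduces to maximum flow or is at least as hard as linear programming. The coarea formula decides which case holds. Isotropic total variation is on the hard side even on the ordinary pixel grid. The value of its exponent, and the classification of penalties that are not shift-invariant, are not settled here.

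## Appendix: Proofs

### A.1 Failure of the Coarea Formula Gives a Gate

**Lemma 2.** *Let $\rho$ satisfy A1 and violate (3). There is a finite sum $\Psi(v)=\sum_l\rho(\Pi_lv)$, where every entry of $\Pi_lv$ is an entry of $v$, with the following properties. It vanishes only on constant vectors. There are $p\in\partial\Psi(0)$ and a vector $\theta$ with at least three distinct entries such that $\Psi(\theta)=p^T\theta$ and*

$$\min_c\|v-c\mathbf 1-\Psi(v)\theta\|^2\le C\,\Psi(v)\big(\Psi(v)-p^Tv\big)\quad\text{for all }v. \tag{6}$$

*If $q=3$ and $\rho$ vanishes only on constants, one can take $\Psi=\rho$.*

*Proof.* For any $\Psi$ satisfying A1, put $F(S)=\Psi(\mathbf 1_S)$. The submodular inequality

$$F(S\cap T)+F(S\cup T)\le F(S)+F(T)$$

is trivial for nested sets. It follows from the triangle inequality if $S\cap T$ is empty or $S\cup T$ is the whole index set. A violation therefore needs all four regions determined by $S$ and $T$ to be nonempty. In particular, $F$ is submodular when there are three coordinates.

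We first find a $\Psi$ that violates (3), vanishes only on constants, and has submodular $F$. In the special case at the end of the lemma, $\rho$ qualifies. In general, fix $a$ with $\rho(e_a)>0$ and set

$$\Psi_0(v)=\rho(v)+\sum_{i<j}\rho\big(v_ie_a+v_j(\mathbf 1-e_a)\big)=\rho(v)+\rho(e_a)\sum_{i<j}|v_i-v_j|.$$

This vanishes only on constants. It violates (3) because the added terms satisfy (3). If its set function is submodular, take $\Psi=\Psi_0$.

Otherwise choose a violating pair $S,T$. Let $\Psi(v_1,v_2,v_3)$ be the value of $\Psi_0$ at the vector equal to $v_1$ outside $S\cup T$, to $v_2$ on $S\triangle T$, and to $v_3$ on $S\cap T$. Then

$$\Psi(0,1,2)=\Psi_0(\mathbf 1_S+\mathbf 1_T)\le\Psi_0(\mathbf 1_S)+\Psi_0(\mathbf 1_T)<\Psi(0,1,1)+\Psi(0,0,1).$$

So this three-variable function violates (3), and it qualifies.

Now let $\hat F(v)=\int F(\{i:v_i>s\})\,ds$, which is convex because $F$ is submodular [16]. The triangle inequality gives $\hat F\ge\Psi$, with equality on vectors that take at most two values. Work in $\mathbf 1^\perp$, where $\Psi$ is a norm. Since $\hat F\ne\Psi$, the compact convex set $\{\hat F\le1\}$ is a proper subset of $\mathcal K=\{\Psi\le1\}$. Some Euclidean ball, with center $o$, thus contains the first set but not the second.

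Following Straszewicz [20], let $\theta$ be a point of $\mathcal K$ farthest from $o$. Then $\Psi(\theta)=1<\hat F(\theta)$, so $\theta$ takes at least three values. For $u\in\mathcal K$, expanding $\|u-o\|^2\le\|\theta-o\|^2$ gives

$$(\theta-o)^T(\theta-u)\ge\tfrac12\|u-\theta\|^2.$$

Taking $u=0$ shows that $\mu=(\theta-o)^T\theta>0$. With $p=(\theta-o)/\mu$, we get $p^T\theta=1$ and $1-p^Tu\ge\|u-\theta\|^2/(2\mu)$. Substituting $u=v/\Psi(v)$ proves both $p\in\partial\Psi(0)$ and (6) on $\mathbf 1^\perp$. Shift invariance extends them to all $v$. ∎

By the sum and chain rules, $p=\sum_l\Pi_l^Tp_l$ with $p_l\in\partial\rho(0)$. Since $\Psi$ is even, (6) also holds for the pair $(-p,-\theta)$.

Under A2, the requirements on these constants are first-order conditions over the reals with rational coefficients. The same is true of the finitely many subgradients chosen in Section A.5. By the Tarski–Seidenberg theorem, all of them can be chosen algebraic. Their first $\ell$ bits can then be computed in time polynomial in $\ell$, and in NC by Newton's iteration.

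### A.2 Compiling an LP into Gates

Number the coordinates so that $\theta_1,\theta_2,\theta_3$ are distinct. A *gate* with sign $\pm$ constrains an ordered triple of distinct real variables to have the form

$$c\mathbf 1+\tau(\theta_1,\theta_2,\theta_3),\qquad \pm\tau\ge0.$$

It *holds within $\eta$* if the triple is within $\eta$ of this set in the maximum norm. A *network* is a collection of gates.

A fixed network *implements* a list of linear relations among its terminal variables if two conditions hold:

- Terminal values that satisfy the relations and are bounded by $H$ extend to a solution bounded by $CH$.
- If every gate holds within $\eta$, then the relations hold within $C\eta$.

In each construction below, the second condition follows because the relations are derived by a fixed number of linear operations.

**Midpoint.** We implement

$$\mathrm{Mid}(a,b,c):\qquad a\le c,\quad b=(a+c)/2.$$

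Take variables $b,u_0,u_1,u_2,u_3$. For $i=1,2,3$, use a gate with $b,u_{i-1},u_i$ in positions $i,i+1,i+2$, read modulo $3$. It enforces

$$u_i-b=\frac{\theta_{i+2}-\theta_i}{\theta_{i+1}-\theta_i}\,(u_{i-1}-b).$$

The three ratios have product $-1$, so $u_0+u_3=2b$. Each gate's parameter $\tau$ is a fixed nonzero multiple of $u_0-b$. We can therefore choose the signs so that all three gates require $u_0\le b$, or so that all three require $u_0\ge b$.

This implements Mid with $(a,c)=(u_0,u_3)$ or with $(a,c)=(u_3,u_0)$. The gates form a planar fan around $b$, and each has its positions $1,2,3$ in counterclockwise order. Hence Mid has a planar implementation for either cyclic order of its terminals.

**Comparison.** With a fresh variable $e$, $\mathrm{Mid}(X,e,Y)$ implements $X\le Y$.

**Addition.** With fresh variables $c,c',e,f$, impose

$$\mathrm{Mid}(X,e,c),\quad \mathrm{Mid}(O,e,c'),\quad \mathrm{Mid}(S,f,c),\quad \mathrm{Mid}(Y,f,c').$$

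These give $X+c=O+c'$ and $S+c=Y+c'$, and hence

$$S-O=(X-O)+(Y-O).$$

Conversely, suppose this equation holds and the terminals are bounded by $H$. Then $c=3H$ and $c'=3H+X-O$ satisfy all four order constraints. Taking $X=Y$ also gives halving.

**Lemma 3.** *An LP of size $M$ with $B$-bit data has a network of $\mathcal O(MB)$ gates, with variables $O,U,X_1,\dots,X_m$ among others, such that the following hold.*

*(i) If the LP is feasible, the network has a solution bounded by $CM$ with $U-O=1$.*

*(ii) If all gates hold within $\eta$, then $t=U-O$ and $s_j=X_j-O$ satisfy $0\le s_j\le t$ and $As\le tb$ within $CMB\eta$.*

*Proof.* Represent each number by the difference between a variable and $O$. Impose $O\le X_j\le U$. Rearrange each row of $As\le tb$ so that both sides have nonnegative coefficients.

To multiply a number $s$ by $\sum_{l=1}^B\beta_l2^{-l}$, where $\beta_l\in\{0,1\}$, use the recursion $u_B=0$, $u_{l-1}=(u_l+\beta_ls)/2$. A coefficient equal to $1$ needs no multiplication. Add the products on each side of the row, and compare the two sums.

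For (i), take $O=0$, $U=1$ and $X_j=\xi_j$. All intermediate numbers are $\mathcal O(M)$. For (ii), a row uses $\mathcal O(MB)$ operations. Each introduces an error of at most $C\eta$, which enters that row's comparison with a coefficient of at most $1$. ∎

### A.3 Correctness of Figure 1

Suppose that each network variable is identified with a distinct coordinate of $\mathbb R^d$. A seminorm $r$ and a vector $z\in\partial r(0)$ *realize* the network if the gap (5) has two properties.

**R1** Every network solution bounded by $H$ extends to some $v\in\mathbb R^d$ with $\Gamma(v)=0$ and $\|v\|_\infty\le CH$.

**R2** If $\|v\|\le2$ and $\Gamma(v)\le\delta\le1$, then every gate holds within $Cd\sqrt\delta$.

**Lemma 4.** *Suppose that $(r,z)$ realizes the network of Lemma 3 and that $d\ge MB$. Then Figure 1 solves the LP to accuracy $\epsilon$.*

*Proof.* Step 8 checks its output, so only the feasible case needs proof. Put $h=e_U-e_O$. By homogeneity, $\mathrm P_r(z+\delta h)=\delta v^*$, where $v^*$ minimizes

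$$J(v)=\tfrac12\|v\|^2-h^Tv+\Gamma(v)/\delta.$$

Differentiating $J(\lambda v^*)$ at $\lambda=1$ gives

$$\|v^*\|^2+\Gamma(v^*)/\delta=h^Tv^*. \tag{7}$$

Since $\|h\|=\sqrt2$, it follows that $\|v^*\|\le\sqrt2$, $\Gamma(v^*)\le\delta$, and $J(v^*)=-\frac12\|v^*\|^2$.

By Lemma 3(i) and R1, there is $v^\circ$ with $\Gamma(v^\circ)=0$, $h^Tv^\circ=1$ and $\|v^\circ\|^2\le CdM^2\le Cd^3$. Comparing $v^*$ with $v^\circ/\|v^\circ\|^2$ and using (7), we obtain

$$h^Tv^*\ge\|v^*\|^2\ge\|v^\circ\|^{-2}\ge 1/(Cd^3).$$

The proximal map is nonexpansive, so $\hat v=\hat x/\delta$ satisfies $\|\hat v-v^*\|_\infty\le2\delta$. Hence $h^T\hat v\ge1/(Cd^3)$, and by R2 all gates hold at $\hat v$ within $Cd\sqrt\delta$.

By Lemma 3(ii), the homogeneous LP constraints hold within $Cd^2\sqrt\delta$. After division by $h^T\hat v$, the violation is at most $Cd^5\sqrt\delta$. After clipping, it is at most $Cd^6\sqrt\delta$. This is at most $\epsilon/2$ if the constant in Step 4 is small enough. The rounding in Step 7 adds at most $\epsilon/2$. ∎

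### A.4 Proof of Theorem 1(b)

Start with the network of Lemma 3. Extend each gate's triple by private variables to a full argument $u$ of $\Psi$.

For each term $\rho(\Pi_lu)$, create a group of $q$ fresh coordinates. Regard each coordinate as a copy of the corresponding variable in $\Pi_lu$. On this group set $z=\pm p_l$, according to the sign of the gate.

List the copies of each variable in some order, and identify the variable with its first copy. For consecutive copies $i$ and $i'$, create $q-1$ fresh padding coordinates, on which $z=0$, and two *link groups*. One has $i$ in position $a$ and the other has $i'$ there, where $\rho(e_a)>0$. Both have the same padding in the other positions. By the triangle inequality, their two penalties sum to at least $\rho(e_a)|v_i-v_{i'}|$.

The gap $\Gamma$ is now a sum of nonnegative terms: the link penalties, and the quantities $\rho(v_g)\mp p_l^Tv_g$ for the gate groups.

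For R1, extend each solved gate to $u=c\mathbf 1+\tau\theta$. Give all copies and padding coordinates the value of their variable. The link penalties vanish, and each gate contributes $\Psi(u)\mp p^Tu=0$. All values are $\mathcal O(H)$.

For R2, the link penalties sum to at most $\delta$, so all copies of a variable agree within $C\delta$. Since $\rho$ is Lipschitz, the first copies satisfy $\Psi(u)\mp p^Tu\le C\delta$ at every gate. By (6), the gate holds within $C\sqrt\delta$.

There are $\mathcal O(MB)$ groups and coordinates. Add unused coordinates if necessary so that $d\ge MB$, and apply Lemma 4.

Finally, the gate groups are pairwise disjoint. So are the first groups of all links, and so are the second groups. Thus $r$ is a sum of three simple regularizers. ∎

### A.5 Proof of Theorem 2

Let $\rho(v)=\varphi(v_2-v_1,v_3-v_1)$. For $\{i,j,k\}=\{1,2,3\}$, put $c_{ij}=(\rho(e_i)+\rho(e_j)-\rho(e_k))/2$, which is nonnegative by the triangle inequality. The functions $\rho$ and $\sum_{i<j}c_{ij}|v_i-v_j|$ agree on all $0/1$ vectors. Hence $\rho$ satisfies (3) exactly when $\varphi$ has the form in part (a). That part then follows from Lemma 1.

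In the remaining case, Lemma 2 applies with $\Psi=\rho$. We realize the network of a grid LP in three steps, and then treat dense LPs.

A *drawing* places each gate at a point of the square lattice. Its positions $1,2,3$ are the edges leaving that point to the west, east and north, which is a counterclockwise order. Each variable is a tree of lattice edges joining the positions where it occurs. Apart from gates, different trees meet only at *crossings*, where one passes horizontally and the other vertically.

**Step 1: A drawing with crossings.** Assign each gate and auxiliary variable to the cell of the constraint or LP variable that created it. A cell receives at most $L=\mathcal O(w^2B)$ gates and variables. Each gate uses only $O$, $U$ and variables from its own or surrounding cells.

Divide a lattice square into blocks of side $CL$, indexed by $\{0,\dots,n+1\}^2$.

- A variable of cell $(a,b)$ receives a horizontal segment through blocks $(a-1,b)$, $(a,b)$ and $(a+1,b)$. Its height within these blocks is determined by its index in the cell and by $a\bmod3$.
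- Each of $O$ and $U$ receives a full-width segment, at its own height, in every row of blocks. Join the segments of $O$ in the left margin and those of $U$ in the right margin.
- A gate of cell $(a,b)$ receives three adjacent columns through blocks $(a,b-1)$, $(a,b)$ and $(a,b+1)$. Their location is determined by its index in the cell and by $b\bmod3$.

Keep the bottom row of each block free of segments, and its outermost columns free of gates. Place each gate at the bottom of its middle column. Run its three wires up its three columns until they reach the segments of their variables.

The residues modulo $3$ ensure that neither segments nor columns overlap. This gives a drawing of side $\mathcal O(nL)$.

**Step 2: Removing crossings.** Think of variables as parallel wires running upward. Without creating a crossing, we may start a wire or end one. We may also attach a Mid network to two adjacent wires and let its third terminal run between them.

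Suppose first that adjacent wires $u,u'$ are known to satisfy $u\le u'$. Create $e$ between them with $\mathrm{Mid}(u,e,u')$. Create $\tilde u'$ between $u$ and $e$ with $\mathrm{Mid}(u,e,\tilde u')$. Create $\tilde u$ between $e$ and $u'$ with $\mathrm{Mid}(\tilde u,e,u')$. Then end $u,e,u'$. Since $\tilde u=u$ and $\tilde u'=u'$, the two values have changed places. This adapts the classical three-gate Boolean crossover [17].

For arbitrary adjacent wires $(a,b)$, start a wire $c$ between them, create $e$ with $\mathrm{Mid}(a,e,c)$, and end $a$. The wires are now $(e,c,b)$. Move $b$ to the left with two swaps of the kind just described, which require $b\le c$ and $b\le e$. Finally, recover $a'$ with $\mathrm{Mid}(a',e,c)$, and end $e$ and $c$.

The equations force the output to be $(b,a)$. If $|a|,|b|\le H$, the choice $c=3H$ meets every order requirement. So this planar network implements a crossover.

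It is one fixed plane network, and thus has a drawing without crossings on a sufficiently fine lattice. Near each gate, the three arcs can be turned to the required directions because their cyclic order is correct. Magnify the drawing of Step 1 by a constant factor and insert this network at every crossing. The pieces into which the old trees are cut become separate variables.

**Step 3: Pixels.** Magnify the resulting drawing by $10$. For each lattice point $(i,j)$ of a variable's tree, label the pixels $\{i,i+1\}\times\{j,j+1\}$ by that variable. Around each gate, translated to the origin, overwrite the labels with Figure 2. All remaining pixels are background, including a frame around the image.

**Figure 2: A gate.** Digits denote the variables in positions $1,2,3$, and dots denote background.

```
 j =  2     .  3  3  3  .  .  .
 j =  1     1  1  3  3  .  2  2
 j =  0     1  1  1  2  2  2  2
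 j = -1     .  .  1  2  2  2  2
      i =  -2 -1  0  1  2  3  4
```

The *stencil at $(i,j)$* is the triple $(i,j),(i+1,j),(i,j+1)$. Call it *flat* if its three labels agree. Two facts can be read from Figure 2.

- Only the stencils at $(0,0)$, $(1,0)$, $(0,-1)$ and $(-1,1)$ contain two different variables. Their labels are $(1,2,3)$, $(2,2,3)$, $(1,2,1)$ and $(1,3,3)$. Away from gates, no stencil meets two variables. Thus only the gate stencils carry three labels.
- The three pixels of a gate stencil are joined to their trees by chains of overlapping flat stencils. For position $1$, use the stencils at $(-1,0),(-2,0),\dots$. For position $3$, use $(0,1),(0,2),\dots$. For position $2$, use $(1,-1),(2,-1),(3,-1),(3,0),(4,0),\dots$. These chains continue along the trees.

Assign a vector in $\partial\rho(0)$ to each stencil as follows.

- A gate stencil receives $\pm p$, according to the gate's sign.
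- A flat stencil receives $0$. The border terms of (4) also receive $0$.
- A stencil with two labels receives an element of $\partial\rho(\mathbf 1_S)$, where $S$ is the set of positions carrying the higher label. The background counts as higher than every variable. The order of two variables at a gate is fixed by $\theta$ and the gate's sign.

Let $z$ be the sum of these vectors, each placed on its stencil. Then $z\in\partial r(0)$, and $\Gamma$ is a sum of nonnegative gaps, one per term of (4). Identify each original variable with a gate pixel of one of its pieces.

For R1, extend a solution through the crossovers. Give each labelled pixel the value of its variable, and give the background the maximum of these values. Flat, border and gate terms have zero gap. On a stencil with two labels, the image equals $c\mathbf 1+\tau\mathbf 1_S$ with $\tau\ge0$, so its gap is also zero.

For R2, the penalties of the flat stencils sum to at most $\delta$. By the chains above, all gate pixels of one piece agree within $C\delta$. By (6), every gate of the planar network holds within $C\sqrt\delta$. Each crossover therefore transmits its values within $C\sqrt\delta$. There are at most $d$ crossovers, so the original gates hold within $Cd\sqrt\delta$.

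The image has side $\mathcal O(nw^2B)$. Enlarge the frame if necessary so that $d\ge MB$. Lemma 4 now proves the claim for grid LPs.

**Dense LPs.** Pad $A$ to size $m\times m$, and let $\lambda=2^{-\lceil\log_2(2m)\rceil}$. Give cell $(i,j)$ two variables $\xi_{ij},\sigma_{ij}\in[0,1]$. With $\sigma_{i0}=\frac12$, impose

$$\xi_{ij}=\xi_{i-1,j}\ \ (i>1),\qquad \sigma_{ij}=\sigma_{i,j-1}+\lambda A_{ij}\xi_{ij},\qquad \sigma_{im}\le\tfrac12+\lambda b_i.$$

This is a grid LP of side $m$ and constant width, with $B+\mathcal O(\log m)$ bits. It is feasible whenever the original LP is. If it holds within $\epsilon'$, telescoping shows that $(\xi_{1j})_j$ satisfies the original constraints within $\mathcal O(m^2\epsilon')$. Take $\epsilon'=\epsilon/(Cm^2)$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Theorems 1 and 2 give the reductions from LP, with polylogarithmic growth in size and inverse-polynomial accuracy. It remains to reduce denoising to grid LP.

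For each pixel, with value $x$, datum $y$ and differences $s,t$, introduce variables $\sigma,\tau$ and the constraints

$$\sqrt{s^2+t^2}\le\sigma,\qquad \sqrt{4(x-y)^2+(\tau-1)^2}\le\tau+1.$$

The second says that $(x-y)^2\le\tau$. Accumulate $\sum(\sigma+\tau/2)$ with partial sums along a path through adjacent pixels, and bound the total by a trial value $V$.

Replace each constraint of the form $\sqrt{s^2+t^2}\le\sigma$ by the system of Ben-Tal and Nemirovski [4]. With $\alpha_j=\pi/2^{j+1}$, it consists of

$$a_0\ge|s|,\qquad b_0\ge|t|,\qquad a_\nu\le\sigma,\qquad b_\nu\le a_\nu\tan\alpha_\nu,$$

and, for $1\le j\le\nu$,

$$a_j=a_{j-1}\cos\alpha_j+b_{j-1}\sin\alpha_j,\qquad b_j\ge|b_{j-1}\cos\alpha_j-a_{j-1}\sin\alpha_j|.$$

Every point of the cone extends to a solution with $0\le a_j,b_j\le\sigma$ [4]. Conversely, each stage is a rotation followed by an increase in the magnitude of one coordinate. A solution with violations at most $\zeta$ therefore satisfies $\sqrt{s^2+t^2}\le\sigma/\cos\alpha_\nu+\mathcal O(\nu\zeta)$.

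Since $\|\mathrm P_r(y)\|\le\|y\|$, all variables can be confined to intervals of polynomial length and rescaled to $[0,1]$. Take $\nu=\mathcal O(\log N)$. Scale the rows, round their coefficients to $\mathcal O(\log N)$ bits, and relax them by the rounding error.

The result is a grid LP of width $\mathcal O(\log N)$. Solving it to a suitable inverse-polynomial accuracy has one of two outcomes. Either it certifies that the minimum of (1) exceeds $V$, or it gives a point of value at most $V+N^{-c}$, for any prescribed constant $c$. Bisection on $V$ takes $\mathcal O(\log N)$ calls, and strong convexity converts the objective error into a distance to $\mathrm P_r(y)$.

On arbitrary triples, the same construction gives a sparse LP of size $\mathcal O(N\log N)$. ∎

*Proof of Corollary 2.* Evaluating a NAND circuit is P-complete, and we use its standard LP encoding [10]. Fix the input variables. For each NAND gate $c$ with inputs $a,b$, impose

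$$\xi_c\ge1-\xi_a,\qquad \xi_c\ge1-\xi_b,\qquad (\xi_a+\xi_b+\xi_c)/2\le1.$$

The true values are feasible. In a solution of accuracy $\epsilon$, input errors of at most $e$ give an output error of at most $2e+2\epsilon$. For a circuit with $m$ gates, accuracy $\epsilon=2^{-m-4}$ therefore determines the output.

By Theorem 2, this needs one image of polynomial size, denoised to polynomially many bits. Each pixel is determined by index arithmetic, the data of a constant number of cells, and fixed algebraic constants. Both the construction and the decoding are thus in NC. ∎
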